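# Margin Maximization Provably Yields Non-Robust Networks on Large Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The implicit bias towards margin maximization is known to create adversarial examples when the data consist of a few nearly orthogonal points or clusters. We show that a large margin creates them also on datasets far larger than the dimension. Consider $m$ Gaussian inputs in $\mathbb R^d$ with arbitrary balanced labels, and squared-ReLU networks of any fixed depth, however wide. Every approximate margin maximizer is fooled at almost all training points by perturbations of norm $\mathrm{polylog}(m)$, although other networks are robust at radius $\Omega(\sqrt d/\log m)$. We determine the trade-off between margin and robustness up to logarithmic factors. We also prove non-robustness on test data, for depth-2 networks with standard smooth activations, and for depth-2 ReLU networks with almost $d^2$ examples.

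## 1 Introduction

Since Szegedy et al. (2014) discovered adversarial examples, a central question has been why training produces fragile networks when robust ones fit the same data. Random networks are provably fragile (Daniely and Schacham, 2020; Bartlett et al., 2021), but this says little about the effect of training.

Vardi, Yehudai and Shamir (2022) proposed that the cause is the implicit bias towards margin maximization. They proved that on nearly orthogonal data, all KKT points of the max-margin problem for depth-2 ReLU networks are non-robust. For random inputs of norm $\sqrt d$, their theorem allows $\tilde O(\sqrt d)$ examples and gives perturbations of size $\tilde O(d^{1/4})$. They conjectured that the bound on the sample size can be significantly relaxed, and asked about deeper networks and test data. Frei et al. (2023) and Li et al. (2025) treated test data drawn from nearly orthogonal clusters, and Melamed et al. (2023) treated data on a linear subspace. These works concern depth 2, and do not cover generic datasets with many more points than dimensions.

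A second explanation is the *law of robustness* (Bubeck et al., 2021; Bubeck and Sellke, 2021; see also Kumar et al., 2024; Shmalo, 2026). It says that fitting $m$ noisy labels smoothly requires about $md$ parameters. It applies to large datasets, but becomes vacuous for wide networks. Sharper laws are known for kernel models (Dohmatob, 2021; Bombari et al., 2023). Bubeck and Sellke asked how their law interacts with explicit or implicit regularization, and noted that the covering numbers it needs seem hard to control without counting parameters.

In this work we connect the two explanations. We show that margin maximization undoes overparameterization: near the data, a large-margin network has a description that is too short for robustness, whatever its width.

Our main result concerns the activation $\max\{0,t\}^p$ with $p\ge2$, at any fixed depth. For $m\ge d^p$ Gaussian inputs with any balanced labels, the best normalized margin of a network that is robust at radius $r$ is
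$$\tilde\Theta\big((d/m)^{p/2}\,r^{1-p}\big).$$
Thus every polynomial gain in robustness costs a polynomial factor in margin. As soon as $m$ exceeds $d$ by a polylogarithmic factor, all approximate margin maximizers have adversarial perturbations of size $\mathrm{polylog}(m)$. The same conclusion holds for test points from Gaussian mixtures with many more than $d$ clusters. With random labels, it also holds for minimum-norm depth-2 networks with GELU, SiLU, softplus, tanh or sigmoid activations.

The ReLU itself, $p=1$, is a borderline case and needs a different argument. For depth 2, random labels and $m=d^\alpha$ with $1<\alpha<2$, we give a single affine map, computed from the data, that attacks every network with at least $80\%$ of the maximal margin. The perturbations have size $O(d/\sqrt m)$ and succeed on a constant fraction of the examples.

A limitation of these results is that they assume a large margin rather than the KKT conditions. They hold for any algorithm that reaches such a margin, but we do not prove that gradient flow always does.

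## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $B(x,r)$ for a closed ball, $\tilde x=(x,1)$ and $\Lambda=\log m$. Constants $C,c>0$ may change between lines and depend only on quantities declared fixed. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors $\Lambda^C$. "W.h.p." means with probability tending to $1$ as $d\to\infty$.

**Data.** The inputs $x_1,\dots,x_m$ are i.i.d. $N(0,I_d)$, with $d\le m\le\exp(d^{1/4})$. Their pairwise distances are about $\sqrt{2d}$. A labeling $y\in\{\pm1\}^m$ is *$\delta$-balanced* if each label occurs at least $\delta m$ times. *Random labels* are uniform and independent of the inputs.

**Neural networks.** Unless stated otherwise, $\sigma(t)=\max\{0,t\}^p$ for an integer $p\ge1$. A depth-$L$ network is
$$\mathcal N_\theta(x)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1\tilde x)),$$
where $W_L$ is a row vector and $\|\theta\|^2=\sum_l\|W_l\|_F^2$. It is homogeneous in $\theta$ of degree $H=1+p+\dots+p^{L-1}$.

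**Robustness.** A network is *$r$-robust* at $(x,y)$ if $y\mathcal N_\theta>0$ on $B(x,r)$. It has an *adversarial perturbation of size $r$* there if $y\mathcal N_\theta<0$ somewhere on this ball.

**Margin and implicit bias.** The normalized margin is
$$\gamma(\theta)=\min_i y_i\mathcal N_\theta(x_i)/\|\theta\|^H,$$
and $\gamma^*$ is its maximum over the given architecture. Maximizing it is equivalent to solving
$$\min_\theta\|\theta\|^2\quad\text{s.t.}\quad y_i\mathcal N_\theta(x_i)\ge1\ \text{ for all } i.\tag{1}$$

Once the exponential or logistic loss is small enough, gradient flow converges in direction to a KKT point of (1), and a smoothed lower bound on $\gamma(\theta)$ never decreases (Lyu and Li, 2020; Ji and Telgarsky, 2020). The margin of global minimizers of the logistic loss with weight decay tends to $\gamma^*$ as the weight decay vanishes (Wei et al., 2019).

## 3 Robust networks exist

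We first construct robust networks and bound their margin from below.

**Theorem 3.1.** *Fix $p\ge1$ and $L\ge2$. W.h.p., for every labeling and every $1\le r\le\sqrt d/(8\Lambda)$, there is a depth-$L$ network that is $r$-robust at all examples and satisfies*
$$\gamma(\theta)\ge\Lambda^{-C}(d/m)^{p/2}r^{1-p}.$$
*Its first hidden layer has at most $\Lambda^Cmr^2/d$ neurons, and its other hidden layers have two neurons.*

The proof is in Appendix B. The construction is related to those of Bubeck et al. (2020), who memorize generic data approximately with few ReLU neurons and small weights. It combines their label-dependent weight directions with random Fourier features (Rahimi and Recht, 2007).

## 4 Large-margin networks are non-robust

Our main theorem is a converse for $p\ge2$.

**Theorem 4.1.** *Fix $p\ge2$, $L\ge2$ and $\delta\in(0,1/2)$. There is a constant $C_0$ such that the following holds. Let $\Lambda\le r\le\sqrt d$ and*
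$$\gamma_r=\Lambda^{C_0}(d/m)^{p/2}\big(r^{1-p}+\sqrt{d/m}\big).$$
*W.h.p., for every $\delta$-balanced labeling, every depth-$L$ network with $\gamma(\theta)\ge\gamma_r$ has adversarial perturbations of size $r$ at all but $\delta m$ of the examples. There is no restriction on the widths.*

**Corollary 4.1.** *In the same setting, let the first hidden layer have width at least $\Lambda^Cm/d$, and the others width at least two. Let $1\le K\le\Lambda^{-C}\sqrt{m/d}$. W.h.p., every network with $\gamma(\theta)\ge\gamma^*/K$ has adversarial perturbations of size $\tilde O(K^{1/(p-1)})$ at all but $\delta m$ of the examples.*

**Corollary 4.2.** *In the same setting, let $\Lambda\le r\le\sqrt d/(8\Lambda)$ and $r^{p-1}\le\sqrt{m/d}$. The last condition always holds if $m\ge d^p$. W.h.p., the supremum of $\gamma(\theta)$ over depth-$L$ networks that are $r$-robust at all examples is $\tilde\Theta((d/m)^{p/2}r^{1-p})$.*

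**Example 1.** Take $p=2$ and $m=d^{10}$. Every margin maximizer is fooled by perturbations of size $\mathrm{polylog}(d)$. Networks that are robust at radius $\Omega(\sqrt d/\log d)$ exist, but each of them loses a factor $\tilde\Omega(\sqrt d)$ in margin.

We note some features of Theorem 4.1:

- The labels may depend on the inputs in any way. No label noise is needed.
- Stationarity is not assumed. If the smoothed margin of gradient flow ever reaches $\gamma_r$, the network is non-robust at all later times.
- The parameterization matters. Min and Vidal (2024) study how power activations can promote robustness, but they divide each neuron by $\|w\|^{p-1}$, which changes Problem (1).

The result extends to test data. Regard $x_1,\dots,x_m$ as cluster centers with $\delta$-balanced labels. Let $\mathcal D$ be the law of $(x_i+\tau\xi,y_i)$, where $i$ is uniform, $\xi\sim N(0,I_d)$ and $\tau\le1/(20\Lambda)$.

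**Corollary 4.3.** *Fix $p,L,\delta$ as above and $A>0$, and let $m\ge d\Lambda^C$. Draw a training set with $n\le m^A$ samples from each cluster, and take an architecture as in Corollary 4.1. W.h.p., every margin maximizer has adversarial perturbations of size $\Lambda^C$ on a set of $\mathcal D$-measure at least $1-2\delta$. However, some depth-$L$ network is $\sqrt d/(16\Lambda)$-robust on a set of $\mathcal D$-measure $1-o(1)$.*

Next, we drop homogeneity. The following theorem covers GELU, SiLU, softplus, tanh and the sigmoid.

**Theorem 4.2.** *Fix $a,A,\delta>0$ and a Lipschitz activation $\sigma\in C^\infty(\mathbb R)$ with infinitely many non-zero derivatives at $0$. Let $d^{1+a}\le m\le d^A$, let the labels be random, and consider depth-2 networks of any width $k\ge m$. W.h.p., Problem (1) is feasible, and every feasible point with at most twice the optimal norm has adversarial perturbations of size $\Lambda^C$ at all but $\delta m$ of the examples.*

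Finally, we turn to the ReLU. For $p=1$ the bound in Theorem 3.1 does not decrease with $r$, so an argument must keep track of constants. Define
$$z=\frac1{\sqrt{md}}\sum_iy_ix_i,\qquad S=\frac1{\sqrt{md}}\sum_iy_ix_ix_i^\top,\qquad v(x)=z+\tfrac12Sx.$$
The vector $z$ is the adversarial direction of Vardi et al. (2022), and $Sx/2$ is a second-order correction to it.

**Theorem 4.3.** *Fix $a>0$. Let $d^{1+a}\le m\le d^{2-a}$, let the labels be random, and consider depth-2 ReLU networks of any width $k>m$. There are absolute constants $C,c>0$ such that w.h.p., every network with $\gamma(\theta)\ge\frac45\gamma^*$ satisfies*
$$y_i\,\mathcal N_\theta\big(x_i-C\sqrt{d/m}\;y_i\,v(x_i)\big)<0$$
*for at least $cm$ indices $i$. These perturbations have norm $O(d/\sqrt m)=o(\sqrt d)$.*

The attack does not depend on the network, so it transfers between all such networks. The formal proofs are in Appendices C–F.

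## 5 Proof sketch of Theorem 4.1

### 5.1 A simple example

Let $p=L=2$ and let the labels be random. Suppose that a unit-norm network spreads its weight evenly over $k$ neurons. Then it computes a constant multiple of $k^{-3/2}\sum_j\pm\sigma(\langle u_j,\tilde x\rangle)$, for unit vectors $u_j$.

Each neuron has correlation $\tilde O(\sqrt{d/m})$ with the labels, so the margin is $\tilde O(\sqrt{d/(mk)})$. By Theorem 3.1, a margin of $\tilde\Omega(d/m)$ is attainable, and matching it forces $k=\tilde O(m/d)$. The network then has only $\tilde O(m)$ parameters, while robustness requires about $md$.

### 5.2 Proof overview

A general network has neurons at many scales and in many layers. We replace it by a short description, in three steps.

1. **Compression.** After clipping the first layer, we approximate the network to accuracy $\varepsilon$ by a random formula with $\tilde O(d\varepsilon^{-2/p})$ bits. We control the increments of the error as well as its values. As a result, the worst error on a ball of radius $r$ is only $\tilde O(\varepsilon r)$.
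2. **Removing the clipping.** An attack on the formula might strongly activate neurons that were discarded. We add to the description a small sample of first-layer neurons, which certifies that this does not happen.
3. **Isoperimetry.** A fixed function is $r$-robust at a constant fraction of the examples, while fitting both classes, with probability $e^{-\Omega(mr^2)}$. Hence no description with $o(mr^2)$ bits achieves this.

To preserve a margin $\gamma$ we take $\varepsilon\approx\gamma/r$. The condition $d(r/\gamma)^{2/p}\ll mr^2$ then reads $\gamma\gg(d/m)^{p/2}r^{1-p}$. The usual sampling rate $\varepsilon^{-2}$ would give nothing here, since $r$ would cancel.

The third step follows Bubeck and Sellke (2021). The first uses Maurey's sampling method (Pisier, 1981) and multilevel Monte Carlo (Giles, 2008), in the spirit of the approximate description length of Daniely and Granot (2019). The fact that an $\ell_2$ penalty on several factors acts as a sparsity penalty is well known (e.g., Zhang and Wang, 2023). The second step uses the PAC-Bayes margin argument of Langford and Shawe-Taylor (2002).

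## 6 Discussion

The law of robustness says that robust networks must be large. Our results show that being large is not enough, since a network that nearly maximizes the margin leaves its extra parameters unused. This explanation does not need the examples to be linearly independent, which is why it applies to large datasets.

Several questions remain. The main one is whether gradient flow from a standard initialization reaches the margins that our theorems require. For the ReLU, we do not know what happens for exact maximizers beyond $m=d^2$ or at larger depth, or whether almost all examples are vulnerable. It would also be interesting to extend Theorem 4.2 to deep networks, and to find the perturbations of Theorem 4.1 efficiently.

## A Preliminaries on Gaussian data

We use textbook concentration and comparison inequalities (Vershynin, 2018; Ledoux and Talagrand, 1991), including the following three. Here $\mu=N(0,I_d)$, $\xi\sim\mu$ and $\|X\|_{\psi_2}=\sup_{q\ge1}q^{-1/2}\|X\|_{L^q}$.

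- **Isoperimetry** (Maurey, 1991). For Borel $A$, we have $\mu(A)\,\mu\{x:\operatorname{dist}(x,A)\ge r\}\le e^{-r^2/4}$.
- **Dual Sudakov inequality.** For any seminorm $\|\cdot\|_*$, the ball $B(0,r)$ is covered by $\exp(Cr^2(\mathbb E\|\xi\|_*)^2/t^2)$ balls of $\|\cdot\|_*$-radius $t$.
- **Dudley's inequality.** Suppose $\|e(x)-e(x')\|_{\psi_2}\le D(x,x')$ on a set with $D$-covering numbers $N(t)$. With probability at least $1-2e^{-u^2}$, the oscillation of $e$ is at most $C\int_0^\infty\sqrt{\log N(t)}\,dt+Cu\operatorname{diam}_D$.

Throughout the appendices, $T=6\sqrt\Lambda$.

**Lemma A.1.** *W.h.p. the following hold.*

*(a) $|\langle x_i,x_j\rangle-d\,\mathbb 1(i=j)|\le C\sqrt{d\Lambda}$ for all $i,j$.*

*(b) $\sum_ix_ix_i^\top\preceq9mI$.*

*(c) $\sum_i\langle u,\tilde x_i\rangle^2\,\mathbb 1(|\langle u,\tilde x_i\rangle|>T)\le6d$ for every unit $u\in\mathbb R^{d+1}$.*

*Proof.* Part (a) follows from Bernstein's inequality. An $n\times d$ Gaussian matrix has norm at most $\sqrt n+\sqrt d+t$ except with probability $e^{-t^2/2}$, which gives (b).

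Taking $t^2=4n\Lambda$ and a union bound, w.h.p. every index set $I$ and unit $u$ satisfy $\sum_{i\in I}\langle u,\tilde x_i\rangle^2\le3d+16|I|\Lambda$. Let $Z$ be the sum in (c), and let $I$ index its non-zero terms. Then $Z\ge36|I|\Lambda$, so $Z\le3d+Z/2$. ∎

## B Proof of Theorem 3.1

We work on the event of Lemma A.1 and prove slightly more: the dataset may be replaced by any $m^{O(1)}$ points, each lying within $\sqrt d/(8\Lambda)$ of some $x_i$ and carrying its label.

**A robust function.** Let $K=4\Lambda$, let $g\sim N(0,K^2I/d)$, and let $b$ be uniform on $[0,2\pi]$. Put $\phi(x)=\cos(\langle g,x\rangle+b)$ and $\Delta=(md)^{-1/2}\sum_iy_i\phi(x_i)x_i$. Define
$$F(x)=\sqrt{\tfrac md}\;\mathbb E[\phi(x)\langle\Delta,x\rangle]=\frac12\sum_iy_i\,e^{-K^2\|x-x_i\|^2/(2d)}\frac{\langle x_i,x\rangle}d.$$
On $B(x_l,\sqrt d/K)$, the $l$-th term contributes at least $e^{-1/2}/2-o(1)$ to $y_lF$. The other terms total $O(me^{-K^2/2})=o(1)$. So $y_lF\ge1/4$ on this ball.

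**Tail bounds.** Let $n=\lceil3\Lambda\rceil$ and $\lambda\in\mathbb R^m$. For $I\in[m]^n$, write $\lambda_I$ for the product of the corresponding entries and $x_I$ for the sum of the corresponding inputs. Then
$$\mathbb E\Big|\sum_j\lambda_je^{\mathrm i\langle g,x_j\rangle}\Big|^{2n}=\sum_{I,J}\lambda_I\lambda_J\,e^{-K^2\|x_I-x_J\|^2/(2d)}.$$
Pairs that agree as multisets contribute at most $n!\|\lambda\|^{2n}$. For any other pair, $x_I-x_J$ is a non-trivial integer combination of at most $2n$ inputs, so $\|x_I-x_J\|^2\ge d/2$ by Lemma A.1(a). These pairs contribute at most $m^ne^{-K^2/4}\|\lambda\|^{2n}\le\|\lambda\|^{2n}$.

By Markov's inequality, $|\sum_j\lambda_j\phi(x_j)|\le T\|\lambda\|$ except with probability $2m^{-6}$. With Lemma A.1(b), this gives for each fixed $x$
$$\Pr\big[|\langle\Delta,x\rangle|>3T\|x\|/\sqrt d\big]\le2m^{-6}.$$
We apply this also to the coordinate vectors. Thus for each fixed $x$ with $\|x\|\le2\sqrt d$, except with probability $O(m^{-5})$,
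$$\|\Delta\|\le3T,\quad\|g\|\le KT,\quad|\langle\Delta,x\rangle|\le6T,\quad|\langle g,x\rangle|\le2KT.\tag{2}$$

**Representation by neurons.** For $|a|\le1$ we have $a=\arcsin(\sin a)$. Truncating the series of $\arcsin$ gives coefficients with $\sum_\nu|c_\nu|\le\pi/2$ and
$$\Big|a-\sum_{\nu\le C\Lambda}c_\nu\sin(\nu a)\Big|\le m^{-2}.$$
Take $a=\langle\Delta,x\rangle/(6T)$. Under (2), up to an error $6Tm^{-2}$, the product $\phi(x)\langle\Delta,x\rangle$ equals
$$3T\sum_\nu c_\nu\big[\sin(\langle g,x\rangle+b+\nu a)-\sin(\langle g,x\rangle+b-\nu a)\big].$$
The arguments of the sines are affine in $x$, and at most $\Lambda^2$ in absolute value.

Let $\chi(t)=\frac1{p!}\sum_{l=0}^{p+1}(-1)^l\binom{p+1}l\sigma(t-l)$. This B-spline is the $(p+1)$-fold convolution of $\mathbb 1_{[0,1]}$. It is 1-Lipschitz, has values in $[0,1]$, and satisfies
$$\sin t=(2\sin\tfrac12)^{-p-1}\int\sin\big(s+\tfrac{p+1}2\big)\chi(t-s)\,ds.$$
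For $|t|\le\Lambda^2$ we may restrict the integral to $|s|\le2\Lambda^2$.

Substitute these expressions into $F$, and use the value zero when one of the first two bounds in (2) fails. We obtain
$$\tilde F(x)=M\,\mathbb E[\zeta\,\chi(\langle w,\tilde x\rangle)],\qquad M=\Lambda^C\sqrt{m/d},\quad|\zeta|\le1,\quad\|w\|\le\Lambda^C.$$
For $\|x\|\le2\sqrt d$, the integrands of $F$ and $\tilde F$ are always $\tilde O(m)$. Hence the failure of (2) is negligible, and $|\tilde F-F|=o(1)$ uniformly on this region.

**Sampling.** Let $F_k$ be the average of $k$ independent copies of $M\zeta\chi(\langle w,\tilde x\rangle)$. By symmetrization and contraction, the expected supremum of $|F_k-\tilde F|$ on a ball of radius $r$ is at most $\Lambda^CMr/\sqrt k$. By McDiarmid's inequality, with positive probability such a bound holds on all $m^{O(1)}$ balls around the data points. So with $k=\lceil\Lambda^Cmr^2/d\rceil$, some $F_k$ has the correct sign and absolute value at least $1/8$ on these balls.

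The function $F_k$ is a depth-2 network with $O(k)$ neurons, inner weights of norm at most $\Lambda^C$, and outer weights $O(M/k)$. Scaling both layers to norm one multiplies it by at least $\Lambda^{-C}k^{(1-p)/2}/M$. The resulting network $f$ has the claimed margin.

For $L>2$, add a first-layer neuron with constant value $1$. Let the second layer compute $\sigma(1+f)$ and $\sigma(1)$, apply $\sigma$ to both in each later hidden layer, and output the difference. The parameters have norm $O(1)$. The output $\max\{0,1+f\}^{p^{L-2}}-1$ has the sign of $f$, and absolute value at least $\min\{|f|,1\}$. ∎

## C Proof of Theorem 4.1

We prove a version with two samples. The theorem is the case $x_i'=x_i$ and $\|\theta\|=1$. We write $\gamma=\gamma_r$. The constants $C$ below do not depend on $C_0$.

**Proposition C.1.** *Let $(x_i)_{i\le m}$ and $(x_i')_{i\le m}$ be two i.i.d. $N(0,I_d)$ samples, with arbitrary dependence between the two. W.h.p., the following holds for every depth-$L$ network with $\|\theta\|\le1$ and each $y\in\{\pm1\}$. If $y\mathcal N_\theta(x_i)\ge\gamma$ for at least $\delta m$ indices, then all but $\delta m/2$ of the balls $B(x_i',r)$ contain a point where $y\mathcal N_\theta\ge\gamma/2$.*

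Assume that Lemma A.1 holds for both samples, and call the $2m$ points *centers*. All balls of radius $r$ around centers lie in $\Omega=B(0,3\sqrt d)$.

Write the rows of $W_1$ as $\rho_ju_j$ with $\rho_j\ge0$ and $\|u_j\|=1$, and let $c_j$ be the columns of $W_2$. Put $\omega_j=\rho_j^2+\|c_j\|^2$, so that $\sum_j\omega_j\le1$. The input to the second layer is
$$\sum_jc_j\rho_j^p\,\sigma(\langle u_j,\tilde x\rangle),\qquad\text{where }\|c_j\|\rho_j^p\le\omega_j^{(p+1)/2}.\tag{3}$$
On a ball of radius $R$, the map from this vector to the output is $C(1+R)^C$-Lipschitz.

Keep only the $m^C$ first-layer neurons with the largest $\omega_j$. Then move each $u_j$ to the nearest point of a fixed $m^{-C}$-net $U$ of the unit sphere, where $\log|U|\le Cd\Lambda$. By (3), for large $C$ this changes the output on $\Omega$ by at most $m^{-p}=o(\gamma)$. Call the resulting network $\mathcal N$. Let $\bar{\mathcal N}$ be obtained from it by clipping each $\langle u_j,\tilde x\rangle$ to $[-3T,3T]$.

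### C.1 Compressing the clipped network

Define *leaves* $h_j$ and a pseudometric $D$ by
$$h_j(x)=\sigma\Big(\frac{\operatorname{clip}\langle u_j,\tilde x\rangle}{3T}\Big),\qquad D(x,x')=\max_j|\langle u_j,\tilde x-\tilde x'\rangle|.$$
Let $\mathcal F_2$ consist of the finite sums $\sum_ja_jh_j$, and let $\mathcal F_{l+1}$ consist of the finite sums $\sum_ja_j\sigma(g_j)$ with $g_j\in\mathcal F_l$. In both cases we require $\sum_j|a_j|^{2/(p+1)}\le1$. All these functions are bounded by $1$ and are $C$-Lipschitz with respect to $D$.

If $\|w\|,\|\rho\|\le1$, Hölder's inequality gives $\sum_j|w_j\rho_j^p|^{2/(p+1)}\le1$. Apply this with $w$ a normalized row of $W_l$, and $\rho$ the vector of row norms of $W_{l-1}$. By induction and homogeneity,
$$\bar{\mathcal N}=(3T)^{p^{L-1}}F\quad\text{for some }F\in\mathcal F_L.$$

Let $\bar\sigma$ equal $\sigma$ on $(-\infty,1]$ and continue along its tangent line. Since $p\ge2$, its derivative is bounded and Lipschitz. A *formula* is built like an element of $\mathcal F_l$, but with $\bar\sigma$ in place of $\sigma$, and with the sole constraint $|a_j|\le1$. Its *size* is the total number of coefficients in it.

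For a random function $e$, define the seminorm
$$[e]=\sup_x\|e(x)\|_{\psi_2}+\sup_{x,x'}\frac{\|e(x)-e(x')\|_{\psi_2}}{D(x,x')},$$
with $0/0=0$. It has three properties.

(i) We have $[\mathbb Ee]\le[e]$. A bound on $[e]$ that holds conditionally on every value of some random variable also holds unconditionally.

(ii) For independent $e_j$, we have $[\sum_j(e_j-\mathbb Ee_j)]^2\le C\sum_j[e_j]^2$.

(iii) For deterministic $g\in\mathcal F_l$, we have $[\bar\sigma(g+e)-\bar\sigma(g)]\le C[e]$.

The first two are inherited from the $\psi_2$ norm. For the third, the function $\Psi(a,b)=\bar\sigma(a+b)-\bar\sigma(a)$ satisfies $|\Psi(a,b)|\le C|b|$ and
$$|\Psi(a,b)-\Psi(a',b')|\le C|b||a-a'|+C|b-b'|.$$

**Lemma C.1.** *For $f\in\mathcal F_l$ and $0<\varepsilon<1$, there is a random formula $\hat f$ of size at most $C\varepsilon^{-2/p}\log^C(e/\varepsilon)$ with $[\hat f-f]\le\varepsilon$.*

*Proof.* We use induction on $l$. It suffices to obtain error $C\varepsilon\log^2(e/\varepsilon)$ when $\varepsilon$ is a power of two, and then rescale $\varepsilon$.

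Write $f=\sum_ja_jY_j$, where $Y_j$ is a leaf or equals $\sigma(g_j)$. For each dyadic $t\in[\varepsilon,1]$ there is a random $Y_j^t$ with $[Y_j^t-Y_j]\le Ct$, which costs size at most $Ct^{-2/p}\log^C(e/\varepsilon)$. Indeed, take $Y_j^1=0$. For $t<1$, take the leaf itself, or apply $\bar\sigma$ to the inductive approximation of $g_j$ and use (iii).

Sort the terms so that $|a_j|\le j^{-(p+1)/2}$. Those with $j\ge\varepsilon^{-2}$ have total weight at most $C\varepsilon$, and we discard them. Split the rest into blocks $J=\{n,\dots,2n-1\}$ with $n$ a power of two, padding with zeros if needed.

Fix a block. Let $t_0$ be the largest dyadic number not exceeding $\min\{1,\varepsilon n^{p/2}\}$, and let $N_t=\lceil n^{1-p}t^2/\varepsilon^2\rceil$. We estimate the block by
$$\sum_{j\in J}a_jY_j^{t_0}+\sum_{\substack{t\text{ dyadic}\\ \varepsilon\le t<t_0}}\frac n{N_t}\sum_{\nu=1}^{N_t}a_{j_\nu}\big(Y_{j_\nu}^t-Y_{j_\nu}^{2t}\big).\tag{4}$$
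Here the $j_\nu$ are uniform in $J$, and every summand uses fresh randomness. All coefficients have absolute value at most $1$.

*Error.* The expectation of (4) telescopes to $\sum_{j\in J}a_j\mathbb EY_j^\varepsilon$. By (i), this is within $C\varepsilon$ of the block. The first sum in (4) vanishes if $t_0=1$. Otherwise, by (ii), its fluctuation has seminorm at most
$$C\sqrt n\,n^{-(p+1)/2}t_0\le C\varepsilon.$$
By (i) and (ii), the fluctuation at level $t$ has seminorm at most
$$Cn^{(1-p)/2}t/\sqrt{N_t}\le C\varepsilon.$$

*Size.* We omit the common factor $C\log^C(e/\varepsilon)$. If $t_0<1$, then $t_0\ge\varepsilon n^{p/2}/2$, so the first sum costs $nt_0^{-2/p}\le2\varepsilon^{-2/p}$. Since $\varepsilon\le t\le\varepsilon n^{p/2}$, level $t$ costs
$$N_tt^{-2/p}\le t^{-2/p}+n^{1-p}t^{2-2/p}\varepsilon^{-2}\le2\varepsilon^{-2/p}.$$
Summing over the $O(\log^2(e/\varepsilon))$ pairs of a block and a level completes the proof. ∎

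**Lemma C.2.** *If $C_0$ is large enough, there is a set $\mathcal G$ of $e^{o(mr^2)}$ functions, independent of the data and the network, with the following property. Some $g\in\mathcal G$ satisfies $|g-\bar{\mathcal N}|\le\gamma/10$ on all balls of radius $r$ around centers.*

*Proof.* Apply Lemma C.1 to $F$ with $\varepsilon=\gamma/(r\Lambda^{C_1})$, for a constant $C_1$ chosen below. If $\varepsilon\ge1$, use the empty formula. In both cases $[\hat F-F]\le C\varepsilon$, and the size is at most $\Lambda^C\varepsilon^{-2/p}$.

There are at most $m^C$ directions $u_j$. By the dual Sudakov inequality and the volume bound, the $D$-covering numbers of a Euclidean ball of radius $r$ satisfy
$$\log N(t)\le\min\{Cr^2\Lambda/t^2,\ d\log(3r/t)\}\qquad(0<t\le r).$$
Splitting Dudley's integral at $r/\sqrt d$ bounds it by $Cr\Lambda^{3/2}$. A union bound over the centers then shows that some realization has $|\hat F-F|\le C\varepsilon r\Lambda^{3/2}$ on all the balls. For large $C_1$, the error after multiplying by $(3T)^{p^{L-1}}$ is at most $\gamma/20$.

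The size is polynomial in $m$, so rounding the coefficients to multiples of $m^{-C}$ adds an error $o(\gamma)$. Let $\mathcal G$ consist of all rounded and rescaled formulas of this size with leaf directions in $U$. Then
$$\log|\mathcal G|\le\Lambda^Cd\,(r/\gamma)^{2/p}\le\Lambda^{C-2C_0/p}\,mr^2=o(mr^2).\qquad∎$$

### C.2 Certifying that the clipping is harmless

For a probability measure $\nu$ on $U$, define
$$\tau_\nu(x)=\int\langle u,\tilde x\rangle^2\,\mathbb 1(|\langle u,\tilde x\rangle|>T)\,d\nu(u).$$
Let $\eta=\Lambda^3d/m$, and call $x$ *$\nu$-tame* if $\tau_\nu(x)\le\eta$. By Lemma A.1(c) and Markov's inequality,
$$\text{for every }\nu,\text{ all but }12m/\Lambda^3=o(m)\text{ centers are }\nu\text{-tame}.\tag{5}$$
Let $\omega$ be a probability measure on $U$ that dominates $\sum_j\omega_j\delta_{u_j}$. Let $n=\lceil r^2\Lambda/\eta\rceil$. Since $r\ge\Lambda$ and $m\ge d$, we have $n\le2mr^2/(d\Lambda^2)$.

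**Lemma C.3.** *There is an empirical measure $\hat\omega$ of $n$ points of $U$ with the following property. If $x_0$ is an $\omega$-tame center and $x\in B(x_0,r)$ is $\hat\omega$-tame, then $|\mathcal N(x)-\bar{\mathcal N}(x)|\le\gamma/10$.*

*Proof.* We first choose $\hat\omega$ so that all such $x$ satisfy
$$\omega\{u:|\langle u,\tilde x\rangle|>3sT\}\le C\eta/s^2\qquad\text{for }s=1,2,4,\dots\tag{6}$$
For $s>r$, the event in (6) implies $|\langle u,\tilde x_0\rangle|>sT$. So (6) follows from the tameness of $x_0$.

For $s\le r$, draw the $n$ points independently from $\omega$. Let $P_s(w)=\omega\{u:|\langle u,\tilde w\rangle|>2sT\}$, and define $\hat P_s$ in the same way from $\hat\omega$. Since $n\hat P_s(w)$ is binomial, $\mathbb Ee^{n(P_s(w)/2-\hat P_s(w))}\le1$. There are fewer than $m^2$ pairs $(x_0,s)$. By Markov's inequality, we can fix $\hat\omega$ so that all of them satisfy
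$$\mathbb E_{w\sim N(x_0,s^2I)}\,e^{n(P_s(w)/2-\hat P_s(w))}\le m^2.$$

Let $Q=N(x,s^2I)$. Its relative entropy with respect to $N(x_0,s^2I)$ is at most $r^2/(2s^2)$. The Donsker–Varadhan inequality gives
$$\mathbb E_Q[P_s/2-\hat P_s]\le\frac{r^2/(2s^2)+2\Lambda}n\le\frac{3\eta}{s^2}.$$
For each $u$ and $w\sim Q$, we have $|\langle u,\tilde w-\tilde x\rangle|\le sT$ except with probability $2m^{-18}$. Hence $\mathbb E_QP_s$ is at least half the left side of (6). Likewise, since $x$ is $\hat\omega$-tame, $\mathbb E_Q\hat P_s\le\eta/s^2+2m^{-18}$. This proves (6).

Now group the clipped neurons by the dyadic $s$ for which $3sT<|\langle u_j,\tilde x\rangle|\le6sT$. By (6), clipping changes the vector (3) by at most
$$\sum_s(6sT)^p(C\eta/s^2)^{(p+1)/2}\le CT^p\eta^{(p+1)/2}.$$
Both the clipped and the unclipped vector therefore have norm at most $\Lambda^C$. So the output changes by at most $\Lambda^C(d/m)^{(p+1)/2}$, which is at most $\gamma/10$ for large $C_0$. ∎

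### C.3 Proof of Proposition C.1

Consider all triples $(g,\hat\omega,y)$, where $g\in\mathcal G$, $\hat\omega$ is an empirical measure of $n$ points of $U$, and $y\in\{\pm1\}$. Their number is at most $2|\mathcal G||U|^n=e^{o(mr^2)}$. Each triple defines two sets that do not depend on the data:
$$A=\{x:yg(x)\ge3\gamma/4,\ \tau_{\hat\omega}(x)\le\eta\},\qquad A'=\{x:\operatorname{dist}(x,A)\ge r\}.$$
By isoperimetry, one of them has measure at most $e^{-r^2/8}$. Consider the event that $A$ contains at least $\delta m/4$ of the $x_i$, and $A'$ contains at least $\delta m/4$ of the $x_i'$. Its probability is at most $2^me^{-\delta mr^2/32}$. So w.h.p. it occurs for no triple.

Given a network, take $g$ and $\hat\omega$ from Lemmas C.2 and C.3. Then $|\mathcal N_\theta-g|\le\gamma/4$ at every $\hat\omega$-tame point within distance $r$ of an $\omega$-tame center.

If $y\mathcal N_\theta(x_i)\ge\gamma$ for $\delta m$ indices, then by (5) the set $A$ contains $\delta m-o(m)$ of the $x_i$. Hence $A'$ contains fewer than $\delta m/4$ of the $x_i'$. By (5) again, all but $\delta m/2$ of the $x_i'$ are $\omega$-tame and lie within distance $r$ of some $x\in A$. At this point $x$ we have $y\mathcal N_\theta(x)\ge\gamma/2$. ∎

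## D Proofs of the corollaries

**Corollary 4.1.** Theorem 3.1 with $r=1$ gives $\gamma^*\ge\Lambda^{-C}(d/m)^{p/2}$. By the assumption on $K$, we have $\gamma^*/K\ge\gamma_r$ for $r=\Lambda^{C'}K^{1/(p-1)}$ and large $C'$. If $r\le\sqrt d$, apply Theorem 4.1. Otherwise the claim is immediate, since all pairwise distances are at most $2\sqrt d$. ∎

**Corollary 4.2.** Theorem 3.1 gives the lower bound, and Theorem 4.1 gives the upper bound. ∎

**Corollary 4.3.** A sample lies within $\sqrt d/(16\Lambda)$ of its center except with probability $e^{-cd}$. Hence Theorem 3.1 gives the robust network. The extension proved in Appendix B gives $\gamma^*\ge\Lambda^{-C}(d/m)^{p/2}$ on the training set.

Apply Proposition C.1 with $r=\Lambda^{C'}$ to one training point and one fresh point from each cluster. Each of these two samples is i.i.d. $N(0,(1+\tau^2)I)$. The factor $\sqrt{1+\tau^2}$ can be absorbed into $W_1$, which changes only constants.

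W.h.p. over the centers and the training set, the event of the proposition has conditional probability $1-o(1)$ over the fresh points. For any margin maximizer, the expected fraction of fresh points without an adversarial perturbation is then at most $\delta+o(1)$. This expectation is the $\mathcal D$-measure of such points. ∎

## E Proof of Theorem 4.2

Fix $s_0>A$ with $\sigma^{(s_0)}(0)\ne0$, and let $C_2$ be large in terms of $s_0$. Let $s$ be the smallest integer with $\sigma^{(s)}(0)\ne0$ and $d^s\ge m\Lambda^{C_2}$. Then $2\le s\le s_0$.

**Lemma E.1.** *W.h.p., the value of Problem (1) is at most $\Lambda^C(m/d)^{s/(s+1)}$.*

*Proof.* Take $s$ disjoint blocks $x^1,\dots,x^s$ of $d_0=\lfloor d/s\rfloor$ coordinates, and let $n=\lceil\Lambda^{C_2}m/d\rceil$. For $j\le n$ and $b<s$, draw independent vectors $g_{jb}\sim N(0,I/d_0)$. Define
$$\phi_j(x)=\prod_{b<s}\langle g_{jb},x^b\rangle,\qquad\Delta_j=\frac1{\sqrt{md_0}}\sum_iy_i\phi_j(x_i)x_i^s,\qquad f(x)=\frac{\sqrt{m/d_0}}n\sum_j\phi_j(x)\langle\Delta_j,x^s\rangle.$$
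Then $f(x_l)=\sum_iy_iK_{il}$, where
$$K_{il}=\frac{\langle x_i^s,x_l^s\rangle}{d_0}\cdot\frac1n\sum_j\phi_j(x_i)\phi_j(x_l).$$
Given the inputs, the last average is a Gaussian polynomial of bounded degree, with mean $\prod_{b<s}(\langle x_i^b,x_l^b\rangle/d_0)$ and variance $O(1/n)$. By hypercontractivity, w.h.p. $K_{ll}=1+o(1)$ and
$$|K_{il}|\le\Lambda^C\big(d^{-s/2}+(nd)^{-1/2}\big)\qquad(i\ne l),$$
with $C$ independent of $C_2$. The matrix $K$ does not depend on the labels, so Hoeffding's inequality gives $y_lf(x_l)=1+o(1)$ for all $l$. Gaussian tail bounds and Hoeffding's inequality also show that all $g_{jb}$ and $\Delta_j$ have norm at most $\Lambda^C$, and inner product at most $\Lambda^C$ in absolute value with the corresponding block of every input.

By polarization, a product of $s$ linear forms is a combination of $2^s$ $s$-th powers of their signed sums. Solving a Vandermonde system gives constants $c_\nu$ with
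$$\sum_{\nu=0}^{3s+1}c_\nu\sigma(\nu t)=t^s+O(|t|^{3s+2})\qquad(t\to0).$$
Replace each power $t^s$ by $\rho^{-s}\sum_\nu c_\nu\sigma(\nu\rho t)$, where $\rho=(d/m)^{1/(2s+2)}$. On the inputs, this changes $f$ by at most $\Lambda^C\sqrt{m/d}\,\rho^{2s+2}=o(1)$.

After doubling the output, we have a feasible network with $O(n)\le m$ neurons. Its squared norm is at most $\Lambda^C(n\rho^2+\rho^{-2s})$, as required. ∎

It remains to treat feasible networks $\sum_jv_j\sigma(\rho_j\langle u_j,\tilde x\rangle)$ with $\|\theta\|^2\le R:=\Lambda^C(m/d)^{s/(s+1)}$. Write $\sigma=P+\psi$, where $P$ is the Taylor polynomial of order $s-1$ at $0$. By the minimality of $s$, we have $d^{\deg P}\le m\Lambda^{C_2}$.

Taylor's theorem for $|t|\le1$, and the Lipschitz bound for $|t|>1$, give
$$|\psi(t)|\le C|t|^s,\qquad|\psi'(t)|\le C|t|^{s-1},\qquad|t\psi'(t)-s\psi(t)|\le C|t|^{s+1}.$$
Thus $\psi_\rho(t)=\rho^{-s}\psi(\rho t)$ satisfies the first two bounds uniformly in $\rho$, and $|\partial_\rho\psi_\rho(t)|\le C|t|^{s+1}$. With $\omega_j=(v_j^2+\rho_j^2)/R$, we can write
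$$R^{-(s+1)/2}\mathcal N_\theta(x)=\Pi(x)+\sum_ja_j\psi_{\rho_j}(\langle u_j,\tilde x\rangle),\qquad|a_j|\le\omega_j^{(s+1)/2},$$
where $\Pi$ is a polynomial of degree at most $\deg P$.

We now run Appendix C on the sum, with $L=2$ and $p=s$. There are two changes.

1. The leaves are $\psi_{\rho_j}(\operatorname{clip}\langle u_j,\tilde x\rangle)/(CT^s)$. They are bounded by $1$ and are 1-Lipschitz with respect to $D$. The reductions and Lemma C.3 use only the first two bounds on $\psi_\rho$. We also round $\rho_j\le\sqrt R$ to a grid of spacing $m^{-C}$, which costs $O(\Lambda)$ further bits per leaf.
2. We add a rounded copy of $\Pi$ to each formula. Its non-constant coefficients are at most $m^C$ by the norm bound. So is its constant coefficient, because the network takes both signs on $\Omega$. Rounding them adds at most $m\Lambda^C$ to $\log|\mathcal G|$.

Take $r=\Lambda^{C'}$ with $C'$ large. Then $m\Lambda^C=o(mr^2)$. Since $m\ge d^{1+a}$, we also have $R^{-(s+1)/2}=\Lambda^{-C}(d/m)^{s/2}\ge\gamma_r$. Random labels are w.h.p. $1/3$-balanced, so the conclusion of Proposition C.1, with $\min\{\delta,1/3\}$ in place of $\delta$, gives the theorem. ∎

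## F Proof of Theorem 4.3

Normalize $\|\theta\|^2=2$. Then $\mathcal N_\theta(x)=\sum_ja_j\sigma(\langle w_j,x\rangle+b_j)$ with $\|(w_j,b_j)\|=1$ and $\sum_j|a_j|\le1$, and $\min_iy_i\mathcal N_\theta(x_i)=2\gamma(\theta)$. Conversely, every such sum is realized with $\|\theta\|^2\le2$. The proof compares the constants
$$\kappa_1=\sqrt{\tfrac14-\tfrac1{2\pi}}<0.3015\qquad\text{and}\qquad\kappa_2=\tfrac1{\sqrt{2\pi}}>0.3989.$$

**Lemma F.1.** *Let $R_\alpha(t)$ be locally Lipschitz, with $\alpha$ in a compact interval. Suppose that $R$ and its first derivatives are $O(1+t^2)$, and that $\mathbb E_{t\sim N(0,1)}R_\alpha'(t)^2\le\kappa^2$. Then w.h.p.*
$$\sup_{\alpha,\ \|u\|=1}\Big|\sum_iy_iR_\alpha(\langle u,x_i\rangle)\Big|\le(\kappa+o(1))\sqrt{md}.$$

*Proof.* Clip the argument of $R_\alpha$ to $[-T,T]$. By Lemma A.1(c), this changes the sums by $O(d)$. It preserves the derivative bound and makes the summands $O(\Lambda)$. We may then restrict $u$ to an $m^{-C}$-net $U$, and $\alpha$ to a grid of size $m^C$.

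Fix $\alpha$ and write $R=R_\alpha$. Let $X_i=(y_iR(\langle u,x_i\rangle))_{u\in U}$, and let $Z$ be an independent centered Gaussian vector with the covariance of $\sum_iX_i$. Expanding in Hermite polynomials and using $1-q^k\le k(1-q)$ on $[-1,1]$ gives
$$\mathbb E(Z_u-Z_{u'})^2\le m\kappa^2\|u-u'\|^2.$$
By the Sudakov–Fernique inequality, $\mathbb E\max_uZ_u\le\kappa\sqrt{md}$.

We compare the two maxima by Slepian–Stein interpolation (cf. Chernozhukov et al., 2013). The function $F(w)=\beta^{-1}\log\sum_ue^{\beta w_u}$ is within $\beta^{-1}\log|U|$ of the maximum, and its third partial derivatives have absolute sum at most $6\beta^2$. Put $W_t=\sqrt t\sum_iX_i+\sqrt{1-t}\,Z$, and let $X_i'$ be an independent copy of $X_i$. Gaussian integration by parts gives
$$\frac d{dt}\mathbb EF(W_t)=\frac12\sum_i\mathbb E\Big[t^{-1/2}\langle\nabla F(W_t),X_i\rangle-\nabla^2F(W_t)[X_i',X_i']\Big].$$
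Expand both terms around $W_t-\sqrt tX_i$. The linear term has mean zero, and the quadratic terms cancel. The total remainder is $O(m\beta^2\Lambda^3)$.

With $\beta=(d/m)^{1/3}$, the expected maxima therefore differ by $\tilde O(m^{1/3}d^{2/3})=o(\sqrt{md})$. By McDiarmid's inequality, the deviations are $\tilde O(\sqrt m)$, simultaneously over the grid and both signs. ∎

Taking $R(t)=t$ and $R(t)=t^2$ gives $\|z\|\le1+o(1)$ and $\|S\|\le2+o(1)$. This proves the bound on the norms of the perturbations.

**Lemma F.2.** *W.h.p., $2\gamma^*\ge(\kappa_2-o(1))\sqrt{d/m}$.*

*Proof.* Fix $E>2$. Let $G=(EI-S)^{-1}$, $g=\operatorname{tr}G/d=\Theta(1)$ and $\nu=(md)^{-1/2}$. Let $G_i$ be the same resolvent with example $i$ removed. It is independent of $x_i$. W.h.p. all the $G_i$ have bounded norm, and $G-G_i$ has rank one. The Hanson–Wright inequality gives
$$x_i^\top G_i^lx_i=\operatorname{tr}G^l+O(\sqrt{d\Lambda})\qquad\text{for all }i\text{ and }l=1,2.$$

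Put $q_i=x_i^\top G_ix_i$. By the Sherman–Morrison formula, $Gx_i=G_ix_i/(1-\nu y_iq_i)$. Since $m\Lambda=o(d^2)$, it follows that uniformly in $i$,
$$\|Gx_i\|/\|G\|_F=1+y_i(g+o(1))\sqrt{d/m}.\tag{7}$$
Using $|\sum_iy_i|\le\sqrt{m\Lambda}$, we also get
$$d(Eg-1)=\operatorname{tr}(GS)=\sum_i\frac{\nu y_iq_i}{1-\nu y_iq_i}=O(\sqrt{m\Lambda})+(1+o(1))g^2d.$$
So $g^2-Eg+1=o(1)$, and $g\ge g_E-o(1)$, where $g_E=(E-\sqrt{E^2-4})/2$. The same statements hold for $G'=(EI+S)^{-1}$ with the labels reversed.

For $\xi\sim N(0,I)$, let $w=G\xi/\|G\|_F$ and $w'=G'\xi/\|G'\|_F$. Both have expected norm at most $1$. Consider
$$f(x)=\tfrac12\mathbb E\big[\sigma(\langle w,x\rangle)-\sigma(\langle w',x\rangle)\big]=\frac{\kappa_2}2\Big(\frac{\|Gx\|}{\|G\|_F}-\frac{\|G'x\|}{\|G'\|_F}\Big).$$
By (7), $y_if(x_i)\ge(\kappa_2g_E-o(1))\sqrt{d/m}$. By Carathéodory's theorem, the values $f(x_i)$ are realized by $m+1$ neurons with $\sum_j|a_j|\le1$. Finally, $g_E\to1$ as $E\downarrow2$. ∎

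**Lemma F.3.** *W.h.p., every normalized network with $\gamma(\theta)\ge\frac45\gamma^*$ satisfies*
$$\mathbb E_{x\sim\mu}\langle\nabla\mathcal N_\theta(x),v(x)\rangle\ge0.017\qquad\text{and}\qquad\frac1m\sum_iy_i\mathcal N_\theta(x_i)\le C\sqrt{d/m}.$$

*Proof.* Let $R_\alpha(t)$ be $\sigma(t\cos\alpha+\sin\alpha)$ minus its Hermite components of degree at most two, for $|\alpha|\le\pi/2$. Write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and let $b=\tan\alpha$. Then
$$\mathbb ER_\alpha'(t)^2=\cos^2\alpha\,\big[\Phi(b)(1-\Phi(b))-\varphi(b)^2\big]\le\kappa_1^2.$$
Indeed, the bracket is even in $b$, and its derivative $\varphi(b)(1-2\Phi(b)+2b\varphi(b))$ is non-positive for $b\ge0$.

The projection of $\mathcal N_\theta$ on polynomials of degree at most two is $c_0+\langle\ell,x\rangle+\frac12x^\top Qx$. Here $\ell=\mathbb E\nabla\mathcal N_\theta(x)$, $Q=\mathbb E[\nabla\mathcal N_\theta(x)x^\top]$ and $|c_0|\le C$. Applying Lemma F.1 to each neuron gives
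$$\Big|\frac1{\sqrt{md}}\sum_iy_i\mathcal N_\theta(x_i)-\langle\ell,z\rangle-\tfrac12\operatorname{tr}(QS)\Big|\le\kappa_1+o(1).$$
Moreover, $\langle\ell,z\rangle+\frac12\operatorname{tr}(QS)=\mathbb E\langle\nabla\mathcal N_\theta(x),v(x)\rangle$. This quantity is $O(1)$, because $\|\ell\|$ and the nuclear norm of $Q$ are at most $1$. The second claim follows. The first follows from Lemma F.2 and $\frac45\kappa_2-\kappa_1>0.017$. ∎

We now pass from the Gaussian average to the training points. Let $\varepsilon=C_3\sqrt{d/m}$ and
$$D_i=\frac{y_i}\varepsilon\Big(\mathcal N_\theta(x_i)-\mathcal N_\theta\big(x_i-\varepsilon y_iv(x_i)\big)\Big).$$
For a neuron $(w,b)$, put $t(x)=\langle w,x\rangle+b$ and $h(x)=\langle w,v(x)\rangle$. The function $h$ is affine, with a coefficient vector of norm at most $2$. The contribution of this neuron to $D_i$, before weighting by $a_j$, is at most $|h(x_i)|$ in absolute value. It differs from $h\,\mathbb 1(t>0)$ by at most $2|h|\,\mathbb 1(|t|\le\varepsilon|h|)$, both evaluated at $x_i$.

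The empirical means of these last two functions are within $o(1)$ of their Gaussian means, uniformly over all such affine $t$ and $h$. To see this, clip $h$ to $[-2T,2T]$, which changes the means by $O(d/m)$ by Lemma A.1(c). The subgraphs of the resulting functions are Boolean combinations of $O(1)$ halfspaces. So they have VC dimension $O(d)$, and the uniform deviation is $\tilde O(\sqrt{d/m})$.

The Gaussian mean of the second function is $o(1)$, since $\Pr[|t(x)|\le\sqrt\varepsilon]=O(\sqrt\varepsilon)$ uniformly over unit $(w,b)$. Summing over the neurons, and using Lemmas F.3 and A.1(b), we obtain
$$\frac1m\sum_iD_i\ge0.016,\qquad\frac1m\sum_iD_i^2\le C.$$

By the Cauchy–Schwarz inequality, $D_i\ge0.01$ for at least $2cm$ indices, where $c$ is absolute. All the values $y_i\mathcal N_\theta(x_i)$ are positive. So by Lemma F.3 and Markov's inequality, at most $cm$ of them exceed $(C/c)\sqrt{d/m}$. Choose $C_3>100C/c$. Then at least $cm$ indices satisfy
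$$y_i\mathcal N_\theta\big(x_i-\varepsilon y_iv(x_i)\big)=y_i\mathcal N_\theta(x_i)-\varepsilon D_i<0.\qquad∎$$
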